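# A Greedy Proof of the Generalization Bound for Learned Warm Starts

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalization theorem of Sambharya, Hall, Amos, and Stellato for neural networks that warm-start fixed-point algorithms. We subtract rank-one matrices, taken from a fixed finite set, from each layer until the remainder is small, and record the choices as a word. Networks with the same word predict nearly the same warm starts, so Hoeffding's inequality and a union bound over words finish the proof. The argument uses no PAC-Bayes inequality, random matrices, singular value decomposition, or rounding of matrix entries. It gives explicit constants and saves the logarithmic factors in depth, width, and sample size.

## 1 Introduction

Many solvers are run repeatedly on instances of a *parametric fixed-point problem*

$$\text{find } z\in\mathbf R^p \quad\text{such that}\quad z=T_\theta(z),$$

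whose parameter $\theta\in\Theta\subseteq\mathbf R^d$ follows an unknown distribution $Q$. The solver iterates $z^{i+1}=T_\theta(z^i)$, and its accuracy after $t$ steps depends on the starting point $z^0$.

**Learning warm starts.** Sambharya et al. (2023) train a ReLU network to predict $z^0$ from $\theta$. Their main result (their Theorem 2) controls the expected fixed-point residual on new instances. The bound is the training residual under a worst-case perturbation of the warm start, plus a penalty that depends on the spectral and Frobenius norms of the layers.

**Our contributions.** We reprove this theorem with a smaller, explicit penalty. The proof is in Appendix A, and the only result it quotes is Hoeffding's inequality. Table 1 compares it with the original proof and with the compression argument of Arora et al. (2018), the simplest earlier route to such a bound that we know.

*Table 1: Ingredients of three proofs.*

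| Task | Sambharya et al. (2023) | Arora et al. (2018) | This paper |
|---|---|---|---|
| Concentration | PAC-Bayes with a conditioned posterior, and Hoeffding | Hoeffding | Hoeffding |
| One layer | Gaussian noise, matrix tail bound, KL divergence | Truncated SVD, then rounding | Greedy subtraction over a net of the sphere |
| Error across layers | Perturbation lemma with a smallness condition | The same lemma | Triangle inequality |
| Data-dependent norms | A grid, and a separate case for large norms | Left implicit | Stored in the word |

**Notation.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural. A *word* is a finite sequence of letters from a finite alphabet.

**Outline.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, which Appendix A proves. Appendix B settles two points about how to read the original statement.

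## 2 Related work

**PAC-Bayes proofs.** Sambharya et al. (2023) adapt the classification bound of Neyshabur et al. (2018). We keep two ideas from these papers. One is rescaling the layers by homogeneity. The other is the short Hoeffding argument that Sambharya et al. use for networks close to the zero predictor; our Lemma 1 is that argument with an arbitrary center. Yi et al. (2026) report removing the depth–width logarithm for classification by using anisotropic Gaussian posteriors. Our contribution is therefore the proof, rather than the order of the bound.

**Compression proofs.** The closest work is Arora et al. (2018, Section 2.2), and we follow its plan of giving each network a finite description. It sketches the classification bound up to unspecified logarithmic factors by discarding small singular values. To reach the theorem considered here, one must also round the low-rank factors, account for the bits of precision, prove the perturbation lemma, and take a union bound over scales and ranks.

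In contrast, our greedy step produces a discrete description directly, with no coefficients to round. We also never run the approximate network. We only compare two normalized networks with the same description, and their layers cannot amplify errors.

**Covering proofs.** Bartlett et al. (2017) obtain spectral-norm bounds from Maurey sparsification and Dudley's integral. Shamir (2026) obtains a width-independent bound, with a slower rate in the sample size, by randomized compression. Both pass through Rademacher complexity, which we do not need.

**Greedy approximation.** Our ingredients are classical. Lemma 2 is a spectral-norm version of the energy argument of Frieze and Kannan (1999), which also resembles the perceptron analysis of Novikoff (1962). We combine it with a standard net of the sphere (Vershynin, 2018, Chapter 4). Counting update sequences to bound covering numbers appears in Zhang (2002), and the covering estimate implied by Lemma 2 is known up to constants (Hinrichs et al., 2016, Theorem 1.1). The union bound by description length is a form of Occam's razor (Blumer et al., 1987). We have not seen these ingredients combined to prove the present bound.

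## 3 Warm-start framework

We use the setting of Sambharya et al. (2023). The warm start is

$$h_w(\theta)=W_L\,\phi(W_{L-1}\,\phi(\cdots\phi(W_1\theta))),$$

where $w=(W_1,\dots,W_L)$ and $\phi(z)=\max(0,z)$ entrywise. The architecture is fixed, and every $W_i$ has at most $\bar h$ rows and at most $\bar h$ columns.

The fixed-point residual is $\ell^{\rm fp}_\theta(z)=\|T_\theta(z)-z\|_2$. For $\gamma\ge0$, the *marginal fixed-point residual* after $t$ steps is

$$g^t_{\gamma,\theta}(z)=\sup_{\|\Delta\|_2\le\gamma}\ell^{\rm fp}_\theta\big(T^t_\theta(z+\Delta)\big).$$

Given independent samples $\theta_1,\dots,\theta_N$ from $Q$, the *risk* and the *empirical marginal risk* are

$$R^t(w)=\mathbf E_{\theta\sim Q}\,g^t_{0,\theta}(h_w(\theta)),\qquad \hat R^t_\gamma(w)=\frac1N\sum_{j=1}^N g^t_{\gamma,\theta_j}(h_w(\theta_j)).$$

We take the marginal residuals to be measurable and assume nothing else about $T_\theta$.

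## 4 Greedy generalization bounds

In this section we state two lemmas and the theorem, and then recover the original form of the bound.

### 4.1 Preliminaries

**Bounded residuals.** Fix $t\ge0$, $\gamma>0$, and $C>0$. Let $\mathcal W$ be the set of weights with

$$g^t_{0,\theta}(h_w(\theta))\le C\qquad\text{for all }\theta\in\Theta.$$

The original theorem assumes $g^t_{\gamma/2,\theta}(h_w(\theta))\le C_{\gamma/2}(t)$, which implies this condition with $C=C_{\gamma/2}(t)$.

**Hoeffding's inequality.** Let $X_1,\dots,X_N$ be independent and identically distributed in $[0,C]$, and let $\eta\in(0,1)$. Then, with probability at least $1-\eta$ (Hoeffding, 1963),

$$\mathbf E X_1\le\frac1N\sum_{j=1}^N X_j+C\sqrt{\frac{\log(1/\eta)}{2N}}.\tag{1}$$

### 4.2 Generalization bounds

One application of (1) handles every network near a fixed predictor.

**Lemma 1.** *Fix a measurable $f:\Theta\to\mathbf R^p$ and $\eta\in(0,1)$. With probability at least $1-\eta$, every $w\in\mathcal W$ with $\sup_{\theta\in\Theta}\|h_w(\theta)-f(\theta)\|_2\le\gamma/2$ satisfies*

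$$R^t(w)\le\hat R^t_\gamma(w)+C\sqrt{\frac{\log(1/\eta)}{2N}}.$$

The proof is in Appendix A.1. The next lemma, proved in Appendix A.2, turns a matrix into a short list.

**Lemma 2.** *There is a set $\mathcal D$ of at most $9^{\bar h}$ matrices with the following property. For every $M\in\mathbf R^{\bar h\times\bar h}$ there is a possibly empty list $D_1,\dots,D_k\in\mathcal D$, repetitions allowed, such that*

$$k\le\|M\|_F^2\qquad\text{and}\qquad\|M-(D_1+\dots+D_k)\|_2\le4.$$

Together the lemmas give the main result.

**Theorem 3.** *Suppose that $\|\theta\|_2\le B$ on $\Theta$, and let $\delta\in(0,1)$. For weights $w$, put $\rho=\prod_{i=1}^L\|W_i\|_2$ and, when $\rho>0$,*

$$s=\sum_{i=1}^L\frac{\|W_i\|_F^2}{\|W_i\|_2^2},\qquad c_0=B^2L^2\bar h\,\rho^2s.$$

*Each of the following statements holds with probability at least $1-\delta$.*

*(a) Every $w\in\mathcal W$ with $\rho\ge\gamma/(2B)$ satisfies*

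$$R^t(w)\le\hat R^t_\gamma(w)+C\sqrt{\frac{2000\,c_0/\gamma^2+\log(1/\delta)}{2N}}.$$

*(b) Every $w\in\mathcal W$ with $\rho<\gamma/(2B)$ satisfies*

$$R^t(w)\le\hat R^t_\gamma(w)+C\sqrt{\frac{\log(1/\delta)}{2N}}.$$

The proof is in Appendix A.3. Both statements are uniform in $w$, so they apply to weights chosen after seeing the data.

### 4.3 Recovering the original bound

Take $C=C_{\gamma/2}(t)$. Part (b) is exactly the second case of the original theorem. Its first case has the penalty

$$\mathcal O\left(C\sqrt{\frac{c+\log(LN/\delta)}{\gamma^2N}}\right),\qquad c=c_0\log(L\bar h).\tag{2}$$

For $L\bar h\ge2$ we have $c_0\le c/\log2$, so part (a) implies (2) with constant $38\max(1,\gamma)$. Three conventions enter this comparison, and all agree with the original proof.

**The width.** The matrix tail bound in that proof requires $\bar h$ to bound both dimensions of each layer, as we assume. It produces $\log(4L\bar h)$, which is how the logarithm should be read in the degenerate case $L=\bar h=1$. Part (a) covers that case too.

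**The confidence term.** In the original Lemma 1, as in part (a), the term containing $\delta$ is not divided by $\gamma^2$. Rewriting it as in (2) is free for $\gamma\le1$ and costs a factor $\gamma$ otherwise. Appendix B.1 shows that no absolute constant makes (2) true for all $\gamma$.

**The two cases.** The original proof also gives each case its own event of probability $1-\delta$. Appendix B.2 shows that a single event suffices for both, with no loss in (b) and no change in the order of (2).

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $X(\theta)=\min\{C,\,g^t_{\gamma/2,\theta}(f(\theta))\}$, which does not depend on $w$. For any $w$ as in the lemma, the ball of radius $\gamma/2$ around $f(\theta)$ contains $h_w(\theta)$ and lies inside the ball of radius $\gamma$ around $h_w(\theta)$. Since $w\in\mathcal W$, it follows that

$$g^t_{0,\theta}(h_w(\theta))\le X(\theta)\le g^t_{\gamma,\theta}(h_w(\theta)).$$

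Now apply (1) to $X(\theta_1),\dots,X(\theta_N)$. ∎

### A.2 Proof of Lemma 2

Let $U$ be a maximal set of unit vectors in $\mathbf R^{\bar h}$ with pairwise distances greater than $1$, and put $\mathcal D=\{uv^T:u,v\in U\}$. The balls of radius $1/2$ around the points of $U$ are disjoint and lie in a ball of radius $3/2$. Comparing volumes gives $|U|\le3^{\bar h}$.

By maximality, every unit vector is within distance $1$ of $U$. This means that $\max_{u\in U}u^Tx\ge\|x\|_2/2$ for all $x$. Using this twice,

$$\max_{u,v\in U}u^TMv\;\ge\;\frac12\max_{u\in U}\|M^Tu\|_2\;=\;\frac12\max_{\|x\|_2=1}\max_{u\in U}u^TMx\;\ge\;\frac14\|M\|_2.$$

So if $\|M\|_2>4$, there are $u,v\in U$ with $u^TMv>1$, and then

$$\|M-uv^T\|_F^2=\|M\|_F^2-2u^TMv+1<\|M\|_F^2-1.$$

Subtract $uv^T$ and repeat while the remainder has spectral norm greater than $4$. The squared Frobenius norm cannot become negative, so the process stops after at most $\|M\|_F^2$ steps. ∎

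### A.3 Proof of Theorem 3

**Main case.** We assign a word to each $w$ with $\rho\ge\gamma/(2B)$, show that equal words give close predictions, and apply Lemma 1 once per word.

*Step 1: the word.* Put

$$\epsilon=\frac{\gamma}{16LB},\qquad m=\lceil\rho/\epsilon\rceil,\qquad \tilde W_i=\Big(\frac{\rho}{m\epsilon}\Big)^{1/L}\frac{W_i}{\|W_i\|_2}.$$

Then $\|\tilde W_i\|_2\le1$ and $\sum_i\|\tilde W_i\|_F^2\le s$. Positive homogeneity of $\phi$ gives $h_w=m\epsilon\,h_{\tilde w}$.

Apply Lemma 2 to each $m\tilde W_i$, padded with zeros to size $\bar h\times\bar h$, and fix a resulting list $\omega_i$. The word of $w$, over the alphabet $\mathcal D\cup\{\ast\}$, is

$$\omega_1\ast\omega_2\ast\cdots\ast\omega_L\underbrace{\ast\cdots\ast}_{m}.$$

It determines $m$ and all the lists. Since $s\ge L$, its length satisfies

$$n\le m^2s+(L-1+m)\le m^2s+Lm\le 2m^2s.$$

*Step 2: equal words give close predictions.* Suppose $w$ and $w'$ have the same word. Then $m\tilde W_i$ and $m\tilde W_i'$ are within spectral distance $4$ of the same matrix, so $\|\tilde W_i-\tilde W_i'\|_2\le8/m$.

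Change $\tilde w$ into $\tilde w'$ one layer at a time. All these layers, and $\phi$, are $1$-Lipschitz and fix the origin. The layer being changed therefore receives an input of norm at most $B$, and the final output moves by at most $8B/m$. Hence, for every $\theta\in\Theta$,

$$\|h_w(\theta)-h_{w'}(\theta)\|_2\le m\epsilon\cdot L\cdot\frac{8B}{m}=\frac\gamma2.$$

*Step 3: the union bound.* Before drawing the sample, choose one network for each word that occurs. Apply Lemma 1 with that network as $f$ and with $\eta=\delta\,20^{-\bar hn}$, where $n\ge1$ is the length of the word. There are at most $(9^{\bar h}+1)^n\le10^{\bar hn}$ words of length $n$. The total failure probability is thus at most $\delta\sum_{n\ge1}2^{-\bar hn}\le\delta$.

Outside the failure event, Step 2 and $\log20<3$ show that every $w$ in part (a) satisfies

$$R^t(w)\le\hat R^t_\gamma(w)+C\sqrt{\frac{3\bar hn+\log(1/\delta)}{2N}},$$

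where $n$ is the length of its word. Finally, $\rho/\epsilon\ge8$ gives $m\le\frac98\rho/\epsilon=18LB\rho/\gamma$. Therefore $3\bar hn\le6\bar hm^2s\le1944\,c_0/\gamma^2$, which proves (a).

**Secondary case.** If $\rho<\gamma/(2B)$, then $\|h_w(\theta)\|_2\le\rho B<\gamma/2$ on $\Theta$. Lemma 1 with $f=0$ and $\eta=\delta$ proves (b). ∎

## Appendix B: Remarks on the original statement

Neither remark is used in the proof of Theorem 3.

### B.1 The constant in (2) for large $\gamma$

Take $L=2$, $\bar h=B=1$, $t=0$, $T_\theta(z)=z/2$, and $Q$ uniform on $\Theta=\{0,1\}$. For $W_1=1$ and $W_2=4\gamma$ we have

$$R^0(w)=\gamma,\qquad C_{\gamma/2}(0)=9\gamma/4,\qquad c=128\gamma^2\log2.$$

With probability $2^{-N}$ all samples are $0$, and then $R^0(w)-\hat R^0_\gamma(w)=\gamma/2$. Choose $\delta=2^{-N-1}$ and $\gamma=\sqrt N$. With an absolute constant, the penalty (2) would be $\mathcal O(\gamma/\sqrt N)$. For large $N$ the bound would then fail with probability greater than $\delta$.

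### B.2 One event for both cases

Replacing $\delta$ by $\delta/2$ makes (a) and (b) hold together, at the price of $\log(2/\delta)$ in (b). We show that this price can instead be absorbed into (2).

Let $X_j=\min\{1,\,g^t_{\gamma/2,\theta_j}(0)/C\}$, with mean $\mu$, and put

$$a=\log(1/\delta),\qquad \tau=\sqrt{a/(2N)},\qquad Z_j=X_j-\mu+\tau,\qquad S=\sum_{j=1}^NZ_j.$$

By Appendix A.1, statement (b) holds whenever $S\ge0$.

**The case $\delta\le1/2$.** Hoeffding's lemma (Hoeffding, 1963) states that $\mathbf Ee^{\lambda(X-\mathbf EX)}\le e^{\lambda^2/8}$ for $X\in[0,1]$ and real $\lambda$. Hence $Y=\exp(4\tau\sum_j(\mu-X_j))$ satisfies $\mathbf EY\le1/\delta$ and $\mathbf EY^{-1}\le1/\delta$.

By (1), $\mathbf P(S\ge0)\ge1/2$, so Cauchy–Schwarz gives

$$\mathbf E[Y\mathbf 1_{S\ge0}]\ge\frac{\mathbf P(S\ge0)^2}{\mathbf EY^{-1}}\ge\frac\delta4.$$

Since $Y>\delta^{-2}$ when $S<0$, we obtain $\mathbf P(S<0)\le\delta^2(1/\delta-\delta/4)=\delta-\delta^3/4$. Now apply (a) with failure probability $\delta^3/4$, and note that $\log(4/\delta^3)\le5\log(1/\delta)$.

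**The case $\delta>1/2$.** Run Step 3 with total failure probability $1/(20N)$. Let $G$ be the event that all its instances of (1) hold with $C/N$ added to the right side. Resampling one $\theta_j$ moves each empirical mean by at most $C/N$, so $\mathbf P(G^c\mid\theta_j)\le1/(20N)$.

Write $x_+=\max(x,0)$. Since $\mathbf EZ_j\ge0$, Jensen's inequality conditional on $Z_1$ gives $\mathbf E(Z_1)_+\le\mathbf ES_+$. Thus

$$\mathbf E[S_+\mathbf 1_{G^c}]\le\sum_{j=1}^N\mathbf E[(Z_j)_+\mathbf 1_{G^c}]\le\frac1{20}\mathbf ES_+,$$

and so $\mathbf E[S_+\mathbf 1_G]\ge0.95\,\mathbf ES=0.95\,N\tau$. We also have $\mathbf ES^2\le N/4+N^2\tau^2$. By Cauchy–Schwarz and $a<\log2$,

$$\mathbf P(G\cap\{S\ge0\})\ge0.9\,\frac{2a}{1+2a}\ge\frac{2a}{2+a}\ge1-e^{-a}=1-\delta.$$

On $G$, statement (a) holds with $\log(20N)$ in place of $\log(1/\delta)$ and an extra term $C/N$. Both changes are absorbed into (2), because $c_0/\gamma^2\ge1/4$ in that case.

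## References

S. Arora, R. Ge, B. Neyshabur, and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018. arXiv:1802.05296.

P. Bartlett, D. Foster, and M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017. arXiv:1706.08498.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 24:377–380, 1987.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19:175–220, 1999.

A. Hinrichs, J. Prochno, and J. Vybíral. Entropy numbers of embeddings of Schatten classes. arXiv:1612.08105, 2016.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

B. Neyshabur, S. Bhojanapalli, and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018. arXiv:1707.09564.

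A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 12:615–622, 1962.

R. Sambharya, G. Hall, B. Amos, and B. Stellato. Learning to warm-start fixed-point optimization algorithms. arXiv:2309.07835, 2023. Journal version: *JMLR*, 25(166):1–46, 2024. Statements and numbering here refer to the September 2023 preprint.

O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

X. Yi, G. Jin, X. Huang, and S. Jin. Towards a unified PAC-Bayesian framework for norm-based generalization bounds. arXiv:2601.08100, 2026.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2:527–550, 2002.
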